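# Γ-CONVERGENCE AND EXACT ISOPERIMETRY FOR REGULARIZED PERIMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amstutz's regularized perimeter is the normalized squared $L^2$ distance between a characteristic function and its polyharmonic smoothing at scale $\varepsilon$. Its kernel changes sign, so rearrangement and comparison principles do not apply. We first consider all filters whose residual is a nondecreasing function of a norm of the frequency, with finite normalizing constant. The ideal low-pass filter is one of them. Every set of finite measure is shown to be close to a set whose exact anisotropic perimeter is at most $1+\eta$ times the regularized one. This gives Γ-convergence, which we also prove for the Neumann Laplacian on bounded Lipschitz domains. Next, for polyharmonic filters of any fixed order in dimension $N\ge2$, and for $\varepsilon$ small relative to the radius, balls are proved to be the only minimizers at given volume, with a quadratic stability estimate uniform in $\varepsilon$. For the ideal filter, balls fail to be minimizers at arbitrarily small values of $\varepsilon$.

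**1. Introduction.** Perimeter penalties restore well-posedness in topology optimization, but they do not combine well with topological derivatives. For this reason Amstutz [3] replaced the perimeter of $\Omega\subset\mathbb R^N$ by

$$\mathrm{Per}_\varepsilon(\Omega)=\frac1{\kappa_m\varepsilon}\|\chi_\Omega-u_\varepsilon\|_{L^2}^2,\qquad \varepsilon^{2m}(-\Delta)^mu_\varepsilon+u_\varepsilon=\chi_\Omega. \tag{1.1}$$

He proved that $\mathrm{Per}_\varepsilon(\Omega)\to\mathrm{Per}(\Omega)$ for each fixed bounded $C^2$ domain in dimensions two and three. A minimizer, however, is free to develop structure at scale $\varepsilon$, and one needs to know whether such structure can be cheaper than a smooth interface. The question is a serious one. The kernel of (1.1) has mass one and zero second moment, so it changes sign and rewards the separation of certain pairs of points.

For nonnegative kernels, Γ-convergence goes back to Alberti and Bellettini [1], and for radially decreasing ones balls are optimal by Riesz's rearrangement inequality. Later work in topology optimization obtained Γ-convergence for functionals different from (1.1) [4, 5]. Esedoḡlu and Jacobs [10] treat a class of sign-changing kernels by comparison with nonnegative ones. For general radial Fourier multipliers, the limit on a fixed set of finite perimeter is known [6, 7]. Exact minimality of balls is known for fractional perimeters, with stability [11], and for nonlocal perturbations of a dominant classical perimeter [15].

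We work with a wider family than (1.1), using the unitary Fourier transform. A *profile* is a nondecreasing, left-continuous function $\Phi:[0,\infty)\to[0,\infty)$ such that

$$0<\kappa:=\frac1\pi\int_0^\infty\frac{\Phi(s)}{s^2}\,ds<\infty .$$

Given a profile and a norm $\gamma$ on $\mathbb R^N$, we set, for $|\Omega|<\infty$,

$$\mathrm{Per}_\varepsilon(\Omega)=\frac1{\kappa\varepsilon}\int\Phi(\varepsilon\gamma(\xi))|\hat\chi_\Omega(\xi)|^2d\xi,\qquad \mathrm{Per}^\gamma(\Omega)=\int_{\partial^*\Omega}\gamma(n)\,d\mathcal H^{N-1}.$$

The latter is $+\infty$ if $\Omega$ has infinite perimeter. The Wulff shape $W$ is the polar body of $\{\gamma\le1\}$. The functional (1.1) corresponds to $\gamma=|\cdot|$ and $\Phi_m(s)=s^{4m}/(1+s^{2m})^2$. As $m\to\infty$ one obtains the *ideal filter* $\Phi=\chi_{(1,\infty)}$, whose kernel is not integrable.

THEOREM 1.1. *For every norm $\gamma$, profile $\Phi$ and $\eta>0$ there is a constant $C$ with the following property. For all $\varepsilon>0$ and all $\Omega$ of finite measure, there is a smooth bounded open set $\Omega'$ such that*

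$$\mathrm{Per}^\gamma(\Omega')\le(1+\eta)\,\mathrm{Per}_\varepsilon(\Omega),\qquad|\Omega\triangle\Omega'|\le C\varepsilon\,\mathrm{Per}_\varepsilon(\Omega).$$

COROLLARY 1.2. *As $\varepsilon\to0$, $\mathrm{Per}_\varepsilon$ Γ-converges to $\mathrm{Per}^\gamma$ for the $L^1$ convergence of sets of finite measure. Moreover, $\inf_{|\Omega|=|W|}\mathrm{Per}_\varepsilon(\Omega)\to N|W|$, and asymptotically minimizing sets converge in $L^1$ to $W$, up to translations.*

Thus the sets whose spectrum is best concentrated in a large symmetric convex body approach its polar body. Every norm is allowed, whereas nonnegative kernels only produce Wulff shapes that are zonoids [9]. For (1.1) itself, the isoperimetric problem can be solved exactly, before passing to the limit.

THEOREM 1.3. *Let $N\ge2$, $m\ge1$, and let $\mathrm{Per}_\varepsilon$ be given by (1.1). There are $\varepsilon_0,c>0$, depending on $N$ and $m$, such that for $0<\varepsilon\le\varepsilon_0$ and every measurable $\Omega$ with $|\Omega|=|B_1|$,*

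$$\mathrm{Per}_\varepsilon(\Omega)\ge\mathrm{Per}_\varepsilon(B_1)+c\min_{x\in\mathbb R^N}|\Omega\triangle(x+B_1)|^2 .$$

Both theorems rest on a sharp one-dimensional inequality, proved in section 2. Theorem 1.1 and its corollary follow in section 3. Section 4 treats bounded domains and proves the convergence of the global minimizers of the regularized design problems of [3]. Section 5 establishes the stability of flat interfaces. Section 6 deduces Theorem 1.3 and shows that it fails for the ideal filter. Section 7 lists what remains open.

**2. A sharp inequality for band-limited functions.** The *spectrum* of a function is the support of its Fourier transform. We write $d(s)=\operatorname{dist}(s,\{0,1\})$.

THEOREM 2.1. *Let $F:\mathbb R\to\mathbb R$ be bounded, with spectrum in $[-R,R]$. If $F$ takes the value $1/2$, then $\int d(F)^2\ge1/(\pi R)$.*

Equality holds for the low-frequency part of a step function.

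*Proof.* Take $R=1$ and $f=2F-1$. We must show that $e:=\int(|f|-1)^2\ge4/\pi$, and we may assume $e<\infty$. Let $M=\|f\|_\infty$. Bernstein's inequality gives $\|f^{(j)}\|_\infty\le M$. Hence $|f|\to1$ at infinity and $M\ge1$.

*Case 1: $f$ has at least three distinct zeros.* Fix three of them, and let $0<s<1$. Suppose that a component $(a,b)$ of $\{|f|<s\}$ contains $j\ge1$ of these zeros $x_i$. The interpolation remainder formula gives $|f(x)|\le\frac M{j!}\prod|x-x_i|$. Multiplying the bounds at $a$ and $b$ yields

$$b-a\ge2(j!\,s/M)^{1/j}\ge2j\min(s/M,\sqrt2/3).$$

Thus $|\{|f|<s\}|\ge6\min(s/M,\sqrt2/3)$. Integration against $2(1-s)\,ds$ gives

$$\int_{|f|<1}(|f|-1)^2\ge A(M):=\frac2M\Big[1-\Big(1-\frac{\sqrt2M}3\Big)_+^3\Big],$$

and $A$ is nonincreasing by construction. If $M>1$, then $|f|$ attains its maximum at some $x_0$, and $|f(x_0+t)|\ge M-Mt^2/2$. Therefore

$$\int_{|f|>1}(|f|-1)^2\ge B(M):=\frac{16}{15}(M-1)^2\sqrt{\frac{2(M-1)}M},$$

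where $B$ is increasing. For $M$ in $[1,1.5]$, $[1.5,1.8]$, $[1.8,2.5]$ and $[2.5,\infty)$, respectively, $e$ is bounded below by

$$A(1.5)>1.29,\quad A(1.8)+B(1.5)>1.31,\quad A(2.5)+B(1.8)>1.44,\quad B(2.5)>2.6 .$$

All four values exceed $4/\pi$.

*Case 2: $f$ has at most two zeros, and opposite limits at $\pm\infty$.* Then $f$ changes sign exactly once. The function $r=\operatorname{sgn}f-f$ satisfies $|\hat r(\xi)|^2=2/(\pi\xi^2)$ for $|\xi|>1$, so $e=\|r\|_2^2\ge4/\pi$.

*Case 3: $f$ has at most two zeros, and equal limits, say $1$.* Then $J=\{f<0\}$ is an interval of length $a\ge0$. With $q=1-f\in L^2$ we have $e=\|q-2\chi_J\|_2^2$. Set $X=\|q\|_2/\sqrt\pi$. Fourier inversion gives $X\ge\|q\|_\infty$, and $\|q\|_\infty\ge1$ because $f$ has a zero. If $a\le2$, then

$$e\ge\pi X^2-4a(X-1)\ge\pi X^2-8X+8\ge8-16/\pi>4/\pi .$$

If $a>2$, we keep only the frequencies $|\xi|>1$:

$$e\ge\frac8\pi\int_1^\infty\frac{1-\cos a\xi}{\xi^2}\,d\xi\ge\frac8\pi\Big(1-\frac1a\Big)>\frac4\pi .$$

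The middle inequality follows by moving the integral of $e^{ia\xi}\xi^{-2}$ to the half-line $1+i\mathbb R_+$. □

**3. Comparison with the exact perimeter.**

**3.1. Reduction to the ideal filter.** For $v\in L^2(\mathbb R^N)$ put $T_R(v)=\int_{\gamma(\xi)>R}|\hat v|^2$, and let $P_R(\Omega)=\pi R\,T_R(\chi_\Omega)$. By Fubini's theorem,

$$\mathrm{Per}_\varepsilon(\Omega)=\int_0^\infty P_{s/\varepsilon}(\Omega)\,d\rho(s),\qquad d\rho(s)=\frac{d\Phi(s)}{\pi\kappa s}, \tag{3.1}$$

and $\rho$ is a probability measure. Choose $a>0$ with $\rho([a,\infty))\ge1/(1+\eta)$. For every $\Omega$ and $\varepsilon$ we then have

$$P_R(\Omega)\le(1+\eta)\mathrm{Per}_\varepsilon(\Omega)\quad\text{for some }R\ge a/\varepsilon. \tag{3.2}$$

We also need a rough estimate, based on the subadditivity argument of Kindler, Kirshner and O'Donnell [16]. Let $S(h)=\|v(\cdot+h)-v\|_2^2$. Since $\sin^2t\ge3\sin^2(t/2)$ for $|t|\le1$, Plancherel's theorem gives

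$$3S(h)-S(2h)\le12\,T_R(v)\qquad\text{for }h\in W/R. \tag{3.3}$$

If $v$ is a characteristic function, then $S(h)=\|v(\cdot+h)-v\|_1$ is subadditive. Hence $S(h)\le12T_R(v)$ on $W/R$, and

$$\|v(\cdot+h)-v\|_1\le C(1+R|h|)\,T_R(v)\qquad\text{for all }h. \tag{3.4}$$

**3.2. A localized lower bound.**

LEMMA 3.1. *Let $\psi$ be a real Schwartz function on $\mathbb R^N$. There is a function $\omega(R)$, tending to $0$ as $R\to\infty$, such that*

$$\gamma\Big(\int v\,\nabla(\psi^2)\Big)\le\pi R\,\|\psi v-f\|_2^2+\omega(R)$$

*for every characteristic function $v$ and every real $f\in L^2$ with spectrum in $\{\gamma\le R\}$.*

*Proof.* Suppose first that $N=1$ and $\gamma=|\cdot|$. The left-hand side is at most $\|(\psi^2)'\|_1$. It therefore suffices to consider sequences $R_j\to\infty$, $v_j$, $f_j$ for which the measures $\pi R_j(\psi v_j-f_j)^2dx$ are bounded. We may assume that they converge vaguely to $\mu$, and that $v_j\to v$ weakly-$*$. We must prove $|\int v(\psi^2)'|\le\mu(\mathbb R)$.

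The set $Z=\{x:0<\psi(x)^2\le\mu(\{x\})\}$ is locally finite in $\{\psi\ne0\}$. Assume that $\psi(x)\neq0$ and that, along a subsequence, $f_j(x_j)=\psi(x_j)/2$ with $x_j\to x$. The functions $F_j(s)=f_j(x_j+s/R_j)/\psi(x)$ have spectrum in $[-1,1]$ and are bounded in $L^\infty+L^2$. They are reproduced by convolution with a fixed Schwartz function, so they are bounded in $C^1$. A subsequence converges locally uniformly to a bounded $F$ with spectrum in $[-1,1]$, and

$$F(0)=\tfrac12,\qquad\pi\psi(x)^2\int d(F)^2\le\mu(\{x\}).$$

Theorem 2.1 shows that $x\in Z$.

Hence each point of $\{\psi\ne0\}\setminus Z$ lies in an open interval on which $f_j/\psi\ne1/2$ for large $j$. There $|v_j-c_j|\le2|v_j-f_j/\psi|$ for some $c_j\in\{0,1\}$, so $v$ is constant on that interval. Integrating by parts on each component of $\{\psi\ne0\}$ gives $|\int v(\psi^2)'|\le\sum_{x\in Z}\psi(x)^2\le\mu(\mathbb R)$.

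In general, $\gamma=\max_{p\in W}\langle\cdot,p\rangle$, and the vectors $\int v\nabla(\psi^2)$ are bounded. By compactness of $W$ it suffices to treat one fixed $p\in W\setminus\{0\}$. Since $|\langle p,\xi\rangle|\le\gamma(\xi)$, the function $t\mapsto f(x+tp)$ has spectrum in $[-R,R]$ for almost every $x\in p^\perp$. Apply the one-dimensional result on these lines and integrate in $x$. The optimal error on each line is at most $\int|\partial_p\psi^2|(x+tp)\,dt$, so dominated convergence applies. □

**3.3. Proof of Theorem 1.1.** We smooth the set and select a level by the coarea formula, as was done for the heat kernel in [17, 18]. By (3.2) and scaling it suffices to treat the ideal filter with $R=1$. Let $u=\chi_\Omega$, let $f$ be its projection on the frequencies $\{\gamma\le1\}$, and let $T=\|u-f\|_2^2$. We may assume $\eta<1/2$.

Fix a real Schwartz function $\psi$ with $\int\psi^2=1$ and spectrum in $\{\gamma\le1\}$. For $L\ge1$ define

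$$q(y)=\int\psi(z)^2u(y+Lz)\,dz,\qquad e(y)=\int\psi(z)^2(u-f)^2(y+Lz)\,dz .$$

Then $\int e=T$, and $\|q-u\|_1\le CLT$ by (3.4). The function $\psi(z)f(y+Lz)$ has spectrum in $\{\gamma\le L+1\}$, so Lemma 3.1 gives

$$L\gamma(\nabla q(y))\le\pi(L+1)e(y)+\omega(L+1).$$

The set $U=\{\eta<q<1-\eta\}$ has measure at most $CLT/\eta$. Therefore

$$\int_U\gamma(\nabla q)\le\pi T\Big(1+\frac1L+\frac{C\omega(L+1)}\eta\Big)\le(1+\eta)\pi T$$

for a suitable $L=L(\gamma,\eta)$. The coarea formula and Sard's theorem give a regular value $s\in(\eta,1-\eta)$ such that $\Omega'=\{q>s\}$ satisfies $\mathrm{Per}^\gamma(\Omega')\le\frac{1+\eta}{1-2\eta}\pi T$. This set is smooth and bounded, and $|\Omega\triangle\Omega'|\le CLT/\eta$. It remains to rename $\eta$. □

**3.4. Proof of Corollary 1.2.** The lower limit inequality follows from Theorem 1.1 and the lower semicontinuity of $\mathrm{Per}^\gamma$. For the upper limit we show that

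$$\mathrm{Per}_\varepsilon(\Omega)\to\mathrm{Per}^\gamma(\Omega) \tag{3.5}$$

when $\Omega$ has finite perimeter. The Euclidean case is essentially in [6, 7].

Let $\mu_R$ be the image of $R|\hat\chi_\Omega|^2d\xi$ under $\xi\mapsto\xi/R$. Let $\mu$ be the image of $(2\pi t^2)^{-1}dt\,d\mathcal H^{N-1}$ on $\mathbb R\times\partial^*\Omega$ under $(t,x)\mapsto tn(x)$. For every $h$,

$$\int(1-\cos\langle h,\xi\rangle)\,d\mu_R=\frac R2\|\chi_\Omega(\cdot+h/R)-\chi_\Omega\|_1\to\frac12\int_{\partial^*\Omega}|\langle h,n\rangle|=\int(1-\cos\langle h,\xi\rangle)\,d\mu,$$

and all terms are bounded by $C|h|$. Integration against a Schwartz function of $h$ gives $\int(1-\varphi)\,d\mu_R\to\int(1-\varphi)\,d\mu$ for every even $\varphi\in C_c^\infty$ with $\varphi(0)=1$. Since $\mu(\{\gamma>s\})=\mathrm{Per}^\gamma(\Omega)/(\pi s)$ is continuous in $s$, approximation from both sides yields $P_R(\Omega)\to\mathrm{Per}^\gamma(\Omega)$. As $P_R\le\pi R|\Omega|$, the function $R\mapsto P_R$ is bounded, and (3.1) gives (3.5).

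Finally, the quantitative Wulff inequality [12] states that $\mathrm{Per}^\gamma(E)\ge N|W|+c\min_x|E\triangle(x+W)|^2$ when $|E|=|W|$. Apply it to the sets $\Omega'$ of Theorem 1.1, rescaled to volume $|W|$. Together with (3.5) for $W$, this proves the last assertion. □

**4. Extension to bounded domains.** Let $D$ be a bounded Lipschitz domain, with orthonormal Neumann eigenfunctions $\phi_k$ and eigenvalues $\lambda_k$. For a profile $\Phi$ and a measurable set $\Omega\subset D$, define

$$\mathrm{Per}^D_\varepsilon(\Omega)=\frac1{\kappa\varepsilon}\sum_k\Phi(\varepsilon\sqrt{\lambda_k})\Big(\int_\Omega\phi_k\Big)^2 .$$

For $\Phi=\Phi_1$ this is the functional used in the computations of [3]. Formulas (3.1) and (3.2) hold with $P_R=\pi R\sum_{\lambda_k>R^2}(\int_\Omega\phi_k)^2$.

THEOREM 4.1.

(i) *If $\varepsilon_j\to0$ and $\mathrm{Per}^D_{\varepsilon_j}(\Omega_j)\to p<\infty$, then a subsequence of $\Omega_j$ converges in $L^1(D)$ to a set $\Omega$ with $\mathrm{Per}(\Omega;D)\le p$.*

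(ii) *For every measurable $\Omega\subset D$, $\mathrm{Per}^D_\varepsilon(\Omega)\to\mathrm{Per}(\Omega;D)$ as $\varepsilon\to0$.*

*Proof.* (i) Let $u_j=\chi_{\Omega_j}$ and choose $R_j\to\infty$ by (3.2). Let $f_j$ be the projection of $u_j$ on the eigenvalues $\lambda_k\le R_j^2$, extended by zero.

Take a real even $\varphi\in C_c^\infty(-1-\eta,1+\eta)$ equal to $1$ on $[-1,1]$, and write $\varphi(s)=\int b(t)\cos(ts)\,dt$ with $b$ a Schwartz function. Set $\tilde f_j=\varphi(\sqrt{-\Delta}/R_j)f_j$, using the Laplacian of $\mathbb R^N$. The same expression with the Neumann Laplacian equals $f_j$. By finite propagation speed, the two wave evolutions of $f_j$ agree on $U\subset\subset D$ up to time $\operatorname{dist}(U,\partial D)$. Hence $\|f_j-\tilde f_j\|_{L^2(U)}=O(R_j^{-k})$ for all $k$.

Let $\psi\in C_c^\infty(D)$ be real. Truncating the spectrum of $\psi$ at $\eta R_j$ in the product $\psi\tilde f_j$, we find, with $\gamma=|\cdot|$,

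$$T_{(1+2\eta)R_j}(\psi u_j)\le\int\psi^2(u_j-f_j)^2+o(R_j^{-1})=O(R_j^{-1}). \tag{4.1}$$

For $v=\psi u_j$ and $w_j=\psi^2u_j$ we have $S(h)=\|w_j(\cdot+h)-w_j\|_1+O(|h|)$. So (3.3), (4.1) and subadditivity give $\|w_j(\cdot+h)-w_j\|_1\le C(|h|+R_j^{-1})$. By the Fréchet–Kolmogorov theorem and a diagonal argument, a subsequence of $u_j$ converges in $L^1(D)$ to some $\chi_\Omega$.

Let $\mu$ be a vague limit of $\pi R_j(u_j-f_j)^2dx$ in $D$, so that $\mu(D)\le(1+\eta)p$. Lemma 3.1 and (4.1) yield

$$\Big|\int_\Omega\nabla(\psi^2)\Big|\le(1+2\eta)\int\psi^2d\mu .$$

Take for $\psi^2$ the translates of a mollifier, integrate over their centers, and let their width tend to zero. This gives $\mathrm{Per}(\Omega;D)\le(1+2\eta)(1+\eta)p$, where $\eta$ is arbitrary.

(ii) By (i) we may assume $p=\mathrm{Per}(\Omega;D)<\infty$, and we know that $\liminf_{R\to\infty} P_R\ge p$. Consider first the profile $\Phi_0(s)=s^2/(1+s^2)$, for which

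$$\mathrm{Per}_\varepsilon^D(\Omega)=\min_{v\in H^1(D)}\int_D\Big(2\varepsilon|\nabla v|^2+\frac2\varepsilon(v-\chi_\Omega)^2\Big).$$

A $BV$ function on $D$ has a compactly supported $BV$ extension whose gradient does not charge $\partial D$ [2, Proposition 3.21]. Taking a level set, we extend $\Omega$ to a bounded set $\tilde\Omega$ of finite perimeter with $\mathrm{Per}(\tilde\Omega;\partial D)=0$.

Use $v=(1-\varepsilon^2\Delta)^{-1}\chi_{\tilde\Omega}$ as a competitor. Its energy in $\mathbb R^N$ tends to $\mathrm{Per}(\tilde\Omega)$ by (3.5). Its energy density is at least $4d(v)|\nabla v|$, and $4\int_0^1d=1$. By lower semicontinuity, the energy outside $\overline D$ is asymptotically at least $\mathrm{Per}(\tilde\Omega;\mathbb R^N\setminus\overline D)$. Thus

$$\limsup_{R\to\infty}\int P_{sR}\,d\rho_0(s)\le p,$$

where $\rho_0$ is associated with $\Phi_0$ and has a positive density.

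Suppose $P_{R_j}\ge p'>p$ with $R_j\to\infty$. Then $P_{sR_j}\ge sp'$ for $s\le1$, while $\liminf P_{sR_j}\ge p$ for all $s$. Fatou's lemma contradicts the last display. Hence $P_R\to p$, and (3.1) gives (ii) for every profile. □

The standard properties of Γ-convergence now give the following.

COROLLARY 4.2. *Let $\alpha>0$, and let $I$ be a shape functional on $D$ that is bounded below and $L^1$-continuous. Then $\inf(I+\alpha\mathrm{Per}^D_\varepsilon)\to\min(I+\alpha\mathrm{Per}(\cdot\,;D))$. Every asymptotically minimizing sequence has a subsequence converging in $L^1$ to a minimizer of the limit problem.*

This covers problem (5.4) of [3].

**5. Stability of flat interfaces.** From now on $N\ge2$, $\gamma=|\cdot|$ and, unless stated otherwise, $\Phi=\Phi_m$. Write $1-\Phi(|\xi|)=\int K(h)e^{-i\langle h,\xi\rangle}dh$. By partial fractions, $1-\Phi(|\xi|)$ is a combination of the symbols $(|\xi|^2+a)^{-1}$ and $(|\xi|^2+a)^{-2}$ with $a\in\mathbb C\setminus(-\infty,0]$. The classical bounds on Bessel kernels give, for some $b>0$,

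$$|K(h)|+|h||\nabla K(h)|\le Ce^{-2b|h|}G(h),\qquad G(h):=|h|^{3/2-N}e^{-b|h|}. \tag{5.1}$$

Let $L\ge1$, and equip $\mathbb T=(\mathbb R/4L\mathbb Z)^{N-1}$ with its uniform probability measure. A *front* is a characteristic function $u$ on $\mathbb T\times\mathbb R$ that equals $1$ for $x_N$ near $-\infty$ and $0$ for $x_N$ near $+\infty$. For $h_N>0$ and a radial kernel $J$, set

$$g(h)=\int(1-u(x))\,u(x+h)\,dx,\qquad X_J(u)=2\int_{h_N>0}J(h)g(h)\,dh .$$

Thus $g$ counts *inversions*, that is, empty points lying below full ones. It satisfies $g(h+k)\le g(h)+g(k)$ and $\|u(\cdot+h)-u\|_2^2=h_N+2g(h)$. Plancherel's theorem, applied to $u$ and to a flat front, gives

$$\int\Phi(|\xi|)|\hat u|^2=\kappa+X_K(u),\qquad\kappa=\frac12\int K(h)|h_N|\,dh .$$

Here one sums over $\xi'$ and integrates over $\xi_N\ne0$.

Theorem 2.1, applied to the low-frequency part of $u$ on each vertical line, yields $\int_{|\xi_N|>s}|\hat u|^2\ge1/(\pi s)$. Therefore $Z(s):=\int_{|\xi|>s}|\hat u|^2-1/(\pi s)$ is nonnegative, and

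$$X_K(u)=\int_0^\infty Z(s)\Phi'(s)\,ds\ge\int\big(\Phi(|\xi|)-\Phi(|\xi_N|)\big)|\hat u|^2 . \tag{5.2}$$

The next lemma shows that the signed count of inversions controls the unsigned one.

LEMMA 5.1. *Every front satisfies $X_G(u)\le CX_K(u)$, with $C$ independent of $L$.*

*Proof.* Let $Y(t)$ be the value of $X_J$ when $J$ is the heat kernel at time $t$. As in (5.2), $Y(t)=\int_0^\infty Z(s)\,2ts\,e^{-ts^2}ds$. The inequality $g(2h)\le2g(h)$ gives $Y(4)\le2Y(1)$, that is,

$$\int_0^\infty Z(s)\,s\,e^{-s^2}\big(2e^{-3s^2}-1\big)\,ds\le0 .$$

The last factor exceeds $1/3$ for $s\le1/3$, and it always exceeds $-1$. Since $Z\ge0$, and $se^{-s^2}\le C\Phi'(s)$ for $s\ge1/3$, we obtain

$$Y(1)\le C\int_{1/3}^\infty Z(s)\,se^{-s^2}ds\le CX_K .$$

From $g(nh)\le ng(h)$ we get $\int_{|h|<n,\,h_N>0}g\le Cn^{N+1}Y(1)$ for integers $n\ge1$. This controls the part $|h|>1$ of $X_G$. For $|h|\le1$, subadditivity and averaging give $g(h)\le C\int_{|z|<2}g(z,h_N/2)\,dz$. Since $\int G(h',h_N)\,dh'$ is bounded in $h_N$, this part is also at most $CY(1)$. □

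For small slopes we need a nearly sharp constant. Let $k=\pi/(2L)$. Define the height of a front and its slope $\ell(u)\in\mathbb R^{N-1}$ by

$$H(x')=\int(u-\chi_{\{x_N<0\}})\,dx_N,\qquad\ell_i(u)=k\int_{\mathbb T}H(x')\sin(kx_i)\,dx' .$$

If the heights of two columns differ by $\delta_H=H(y')-H(x')\ge0$, then

$$\int_0^1\!\!\int(1-u(x',s))\,u(y',s+t)\,ds\,dt\ge\int_0^1(\delta_H-t)_+dt\ge\tfrac12\min(\delta_H,\delta_H^2). \tag{5.3}$$

LEMMA 5.2. *Let $L$ be large enough and write $X=X_G(u)$. Then $|\ell(u)|\le C_L(\sqrt X+X)$. If moreover $X\le c_L$, then*

$$X_K(u)\ge0.9\,\kappa|\ell(u)|^2-C_LX^{3/2}.$$

*Proof.* By (5.3), $\iint|H(x')-H(y')|\le C_L(\sqrt X+X)$. This bounds $\ell(u)$, as well as every nonconstant Fourier coefficient of $H$.

Let $v(t)=\int_{\mathbb T}u(x',t)\,dx'$. Then

$$X':=\iint_{0<t-s<2}(1-v(s))v(t)\,ds\,dt\le C_LX .$$

By continuity there is a level $a$ with $\int_{a-1}^a(1-v)=\int_a^{a+1}v$. This common value is at most $\sqrt{X'}$. For $a<t<a+1$ we have $\int_{a-1}^t(1-v)\ge t-a$, whence $\int_a^{a+1}(t-a)v\le X'$.

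As long as $\int_a^Tv\le1/2$, we have $\int_{t-1}^t(1-v)\ge1/2$ for $a+1\le t\le T$, so $\int_{a+1}^Tv\le2X'$. If $\sqrt{X'}+2X'<1/2$, this holds for all $T$ by continuity. The same argument applies below $a$, and we obtain

$$\int|u-\chi_{\{x_N<a\}}|\min(1,|x_N-a|)\,dx\le6X' .$$

Consequently $\sqrt{2\pi}\,e^{ita}\hat u(\pm ke_i,t)=\hat H(\pm ke_i)+O_L(X)$ for $|t|\le L$. Also $|\ell_i|/k\le|\hat H(\pm ke_i)|\le C_L\sqrt X$. Keeping only these frequencies in (5.2) gives

$$X_K\ge\frac{|\ell|^2}{\pi k^2}\int_{-L}^L\Big(\Phi\big(\sqrt{k^2+t^2}\big)-\Phi(|t|)\Big)dt-C_LX^{3/2}.$$

By Fatou's lemma, the lower limit of the coefficient of $|\ell|^2$ as $L\to\infty$ is at least $\frac1\pi\int_0^\infty\Phi'(t)t^{-1}dt=\kappa$. □

**6. The regularized isoperimetric problem.** We prove Theorem 1.3 by contradiction, after rescaling to $\varepsilon=1$. Put

$$\mathcal E(E)=\int\Phi(|\xi|)|\hat\chi_E|^2=\iint_{E\times E^c}K(x-y)\,dx\,dy .$$

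When $|E|=|B_R|$, let $\mathcal D(E)=\mathcal E(E)-\mathcal E(B_R)$ and $\mathcal A(E)=\min_x|E\triangle(x+B_R)|$. If the theorem is false, there are sequences $R\to\infty$, $\beta\to0^+$ and $E$, whose index we omit, such that

$$|E|=|B_R|,\qquad\mathcal D(E)<\beta R^{-N-1}\mathcal A(E)^2 . \tag{6.1}$$

In particular, $E$ is not a ball. Corollary 1.2 gives $\mathcal A(E)=o(R^N)$. By Appendix A we may further assume that

$$B_{(1-\delta)R}\subset E\subset B_{(1+\delta)R},\qquad\int_Ex\,dx=0,\qquad\delta\to0,\quad\delta R\to\infty. \tag{6.2}$$

Let $u=\chi_E$. The measures $d\theta$ on $S^{N-1}$ and $dO$ on $SO(N)$ are the uniform probabilities.

**6.1. Calibration by spheres.** We use the null Lagrangian of Cabré [8] and Pagliari [19]. For $|x|=r$ define

$$\mathcal C(r)=\int K(x-y)\operatorname{sgn}(|y|-|x|)\,dy,\qquad\mathcal X_J=\frac2{|\partial B_R|}\iint_{|x|<|y|}J(x-y)(1-u(x))u(y)\,dx\,dy .$$

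By antisymmetry, $\mathcal E(E)=\int_E\mathcal C(|x|)\,dx+|\partial B_R|\,\mathcal X_K$. The last term vanishes for centered balls.

Polar coordinates give $\mathcal C(r)=\int K(h)\,p(|h|/2r)\,dh$, where $p(\tau)$ is the measure of $\{\theta:|\theta_N|<\tau\}$. On $(0,1)$ we have $p'(\tau)=c_N(1-\tau^2)^{(N-3)/2}$, with $c_N=(N-1)\int|\theta_N|\,d\theta$. By (5.1), as $r\to\infty$,

$$\mathcal C(r)=O(1/r),\qquad\mathcal C'(r)=-\big((N-1)\kappa+o(1)\big)r^{-2}. \tag{6.3}$$

Let $w=u-\chi_{B_R}$, and set

$$H(\theta)=\int_0^\infty w(r\theta)\,dr,\qquad V=\iint|w(r\theta)|\,|r-R|\,dr\,d\theta .$$

On each ray, $(\int|w|)^2\le4\int|w||r-R|$, so $\mathcal A(E)^2\le CR^{2N-2}V$. Since $\int w\,dx=0$, relations (6.1)–(6.3) give

$$\mathcal X_K\le\big((N-1)\kappa+o(1)\big)V/R^2 . \tag{6.4}$$

Put $\zeta=\mathcal X_G$, which is positive because $E$ is not a ball. Let $(\theta,\theta')$ be the endpoints of a uniformly random great-circle arc of length $s/R$. For $t>0$ define

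$$\bar g(s,t)=\mathbb E\int(1-u(r\theta))\,u((r+t)\theta')\,dr,\qquad\Xi=\int_{z\in\mathbb R^{N-1},\,|z|<1}\int_0^1\bar g(|z|,t)\,dt\,dz .$$

Subdividing an arc gives $\bar g(ns,nt)\le n\bar g(s,t)$. Running along an arc and back gives $\bar g(0,2t)\le2\bar g(s,t)$. All inversions lie in the shell (6.2), so

$$\Xi\le C\mathcal X_{G\chi_{B_2}},\qquad\mathcal X_{\chi_{B_n}}\le Cn^{N+1}\Xi,\qquad\text{and hence}\qquad\zeta\le C\mathcal X_{G\chi_{B_2}}. \tag{6.5}$$

On each ray, $\int|w||r-R|\,dr$ equals $H^2/2$ plus the measure of the inversions along that ray. The two inequalities for $\bar g$, with $n=\lceil\delta R\rceil$, therefore yield

$$V=\frac12\int H^2+\int_0^{2n}\bar g(0,t)\,dt\le\frac12\int H^2+C\delta^2R^2\zeta . \tag{6.6}$$

**6.2. Reduction to flat interfaces.** Fix a large $L$ and let $Q=(-L,L)^{N-1}$. Let $A_i$ be the infinitesimal rotation of the $(e_i,e_N)$-plane with $A_ie_N=e_i$, and put $\mathcal R(x')=\exp(\sum x_iA_i/R)$. For $O\in SO(N)$ consider the chart

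$$\Psi_O(x',x_N)=x_N\,O\,\mathcal R(x')e_N,\qquad x'\in Q,\ x_N>0 .$$

Extend $u\circ\Psi_O$ by $1$ for $x_N\le0$, and then by reflection across the faces of $Q$. This defines a front $u_O$. Below, $c$ and $C$ are independent of $L$, while $o(1)$ is taken at fixed $L$.

LEMMA 6.1. *For large $L$ and then large $R$,*

$$\Big|\int X_K(u_O)\,dO-\mathcal X_K\Big|\le\Big(\frac CL+o(1)\Big)\zeta,\qquad\int X_G(u_O)\,dO\le C\zeta,\qquad\mathcal X_K\ge c\zeta .$$

*Proof.* Let $\bar y$ range over the reflected images of $y$. Then

$$X_J(u_O)=\frac2{|Q|}\iint_{x',y'\in Q,\ x_N<y_N}\ \sum_{\bar y}J(x-\bar y)\,(1-u_O(x))u_O(y)\,dx\,dy .$$

For $\bar y\ne y$ we have $|x-\bar y|\ge\max(|x-y|,\operatorname{dist}(x',\partial Q))$. So (5.1) gives

$$\sum_{\bar y\ne y}|K(x-\bar y)|\le CG(x-y)\,e^{-b\operatorname{dist}(x',\partial Q)}. \tag{6.7}$$

On the shell, $\Psi_O$ has Jacobian $1+o(1)$, and

$$|\Psi_Ox-\Psi_Oy|^2=(x_N-y_N)^2+(1+o(1))|x'-y'|^2 .$$

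By (5.1), passing through the chart changes $K(x-y)$ and $G(x-y)$ by $o(1)G(x-y)$.

Now fix two points of the shell at distance $\varrho$, and average over $O$. The first point lies in the chart with probability $(1+o(1))|Q|/|\partial B_R|$. Given this event, its coordinate $x'$ has density $(1+o(1))/|Q|$. The second point then lies in the chart unless $\operatorname{dist}(x',\partial Q)\le C\varrho$, which has conditional probability at most $C\varrho/L$. The exponential in (6.7) has conditional mean at most $C/L$. Since $|h||K(h)|\le CG(h)$, the first estimate follows.

The second estimate follows from the first and Lemma 5.1. For the third, take $J=G$ and keep only $\bar y=y$ and $\varrho\le2$. With (6.5), this gives $\int X_G(u_O)\,dO\ge c\zeta$. Lemma 5.1 and the first estimate then yield $\mathcal X_K\ge c\zeta$. □

**6.3. Compactness of the normalized heights.** Let $\tilde H=H/(R\sqrt\zeta)$. By (6.4), (6.6) and Lemma 6.1,

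$$c\le\frac{\mathcal X_K}\zeta\le\frac{(N-1)\kappa+o(1)}2\int\tilde H^2+o(1). \tag{6.8}$$

Since $|H|\le\delta R$, this implies $\zeta\le C\delta^2\to0$.

Divide an arc of length $n|z|/R$ into $n$ equal parts, and let $b_i$ be the increments of $H$ along them. As $|\sum b_i|\le2\delta R$,

$$\Big(\sum b_i\Big)^2\le n\sum_{|b_i|\le1}b_i^2+4\delta R\sum_{|b_i|>1}|b_i| .$$

Average over arcs and over $|z|<1$, and apply (5.3) to pairs of rays. The right-hand side is then at most $C(n^2+n\delta R)\Xi$. Take $n=\lceil\alpha R\rceil$ with $\alpha\in(0,\pi]$ fixed, and let $M_\alpha$ denote averaging over caps of radius $\alpha$. We obtain

$$\|\tilde H-M_\alpha\tilde H\|_2^2\le C\alpha^2+o(1). \tag{6.9}$$

The volume and barycenter constraints read $\iint wr^{N-1}dr\,d\theta=0$ and $\iint\theta\,wr^Ndr\,d\theta=0$. They give $|\int H|+|\int\theta H|\le CV/R$. By (6.6),

$$\Big|\int\tilde H\Big|+\Big|\int\theta\tilde H\Big|\le C\delta\|\tilde H\|_2+o(1).$$

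With (6.9) for $\alpha=\pi$, this bounds $\tilde H$ in $L^2$. Each $M_\alpha$ is compact, so (6.9) gives a subsequence with $\tilde H\to H_\infty$ in $L^2$. The limit is orthogonal to the spherical harmonics of degrees $0$ and $1$. It is nonzero by (6.8).

**6.4. Passage to the limit.** By definition,

$$\frac{\ell_i(u_O)}{\sqrt\zeta}=\frac{kR}{|Q|}\int_Q\tilde H(O\mathcal R(x')e_N)\sin(kx_i)\,dx' .$$

Test this against a smooth function on $SO(N)$, transfer $\mathcal R(x')$ to the test function, and expand to first order. Since $k|Q|^{-1}\int_Qx_i\sin(kx_i)\,dx'=2/\pi$, we find

$$\frac{\ell_i(u_O)}{\sqrt\zeta}\to\frac2\pi\langle\nabla H_\infty(Oe_N),Oe_i\rangle\quad\text{in the sense of distributions.} \tag{6.10}$$

Let $\mathcal G=\{O:X_G(u_O)\le\sqrt\zeta\}$. By Lemma 6.1 its complement has measure at most $C\sqrt\zeta$. The first bound of Lemma 5.2 then gives $\int_{\mathcal G^c}|\ell(u_O)|\,dO\le C_L\zeta^{3/4}$. So (6.10) still holds after multiplying its left-hand side by $\chi_{\mathcal G}$.

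Now use the second bound of Lemma 5.2 on $\mathcal G$, and $X_K(u_O)\ge0$ elsewhere. With Lemma 6.1 this gives

$$0.9\,\kappa\int_{\mathcal G}\frac{|\ell(u_O)|^2}\zeta\,dO\le\Big(1+\frac CL\Big)\frac{\mathcal X_K}\zeta+o(1).$$

Weak lower semicontinuity and (6.8) show that $H_\infty\in H^1(S^{N-1})$ and

$$\frac{3.6}{\pi^2}\int|\nabla H_\infty|^2\le\Big(1+\frac CL\Big)\frac{N-1}2\int H_\infty^2 .$$

As in Fuglede's argument [13], the orthogonality relations imply $\int|\nabla H_\infty|^2\ge2N\int H_\infty^2>0$. Since $7.2/\pi^2>0.7$, this is impossible when $C/L<0.4$. Theorem 1.3 is proved. □

**6.5. Symmetry breaking for the ideal filter.**

PROPOSITION 6.2. *Let $N\ge2$, $\gamma=|\cdot|$ and $\Phi=\chi_{(1,\infty)}$. If the Bessel functions satisfy $J_{N/2}(1/\varepsilon)J_{N/2+1}(1/\varepsilon)<0$, then some ellipsoid of volume $|B_1|$ has smaller regularized perimeter than $B_1$.*

*Proof.* We have $|\hat\chi_{B_1}(\xi)|^2=q(|\xi|)$, where $q(r)=r^{-N}J_{N/2}(r)^2$. The assumption says that $q'(R)>0$ for $R=1/\varepsilon$. Let $A\ne I$ be symmetric and close to $I$, with $\det A=1$. Then $q>q(R)$ on $AB_R\setminus \overline{B_R}$ and $q<q(R)$ on $B_R\setminus AB_R$. These two sets have equal measure, so

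$$\int_{B_R}|\hat\chi_{AB_1}|^2=\int_{AB_R}q(|\xi|)\,d\xi>\int_{B_R}|\hat\chi_{B_1}|^2 .$$

Plancherel's theorem gives the claim. □

The assumption holds when $1/\varepsilon$ lies just to the right of any positive zero of $J_{N/2}$. By dominated convergence, the same ellipsoid beats the ball for $\Phi_m$ when $m$ is large. Hence the threshold $\varepsilon_0$ in Theorem 1.3 must tend to zero as $m\to\infty$.

**7. Conclusion.** For filters that are monotone in a norm of the frequency, fine-scale structure cannot make an interface asymptotically cheaper, despite the sign changes of the kernel. For polyharmonic filters, this rigidity is strong enough to determine the isoperimetric sets exactly at small positive $\varepsilon$. The constants in Theorems 1.1 and 1.3 come from compactness arguments and are not explicit. We have not determined whether balls are optimal for every $\varepsilon$ when $m=1$. Corollary 4.2 does not address the local minimizers that a descent algorithm may produce.

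**Appendix A. Confinement to a thin shell.** We justify (6.2) by a nonlocal version of the truncation used in [14].

Let $\iota(v)=v/(1+v^{1/N})$. For any set $A$ of finite measure, averaging over a ball of volume $2|A|$ gives a vector $h$ with $|h|\le C|A|^{1/N}$ and $|A\triangle(A+h)|\ge|A|$. Since $\mathcal E(A)\ge\Phi(1)T_1(\chi_A)$, (3.4) yields

$$\mathcal E(A)\ge c_0\,\iota(|A|).$$

Translate $E$ so that $|E\triangle B_R|=o(R^N)$. Choose $\delta\to0$ with $1+|E\triangle B_R|^{1/N}=o(\delta R)$. For $0\le t\le\delta R$ put

$$A_t=E\setminus B_{R+t},\qquad v(t)=|A_t|,\qquad I(t)=\iint_{A_t\times(E\setminus A_t)}|K(x-y)|\,dx\,dy .$$

Then $\mathcal E(E)-\mathcal E(E\setminus A_t)\ge c_0\iota(v(t))-2I(t)$. We claim that $4I(t)\le c_0\iota(v(t))$ for some $t$.

Suppose not. A pair $(x,y)$ is separated by a set of radii of length at most $|x-y|$, so $\int_t^{\delta R}I\le Cv(t)$. Thus $\tau\,\iota(v(t+\tau))\le Cv(t)$ whenever $t+\tau\le\delta R$. It follows that $v$ is halved over a distance $C(1+v(t)^{1/N})$, and that $n$ halvings take a distance at most $C(n+v(0)^{1/N})$. Hence $v(\delta R/2)\to0$. Since $K\in L^1$, we get $\int_E|K(x-y)|\,dy=o(1)$ uniformly for $x\in A_{\delta R}$. So $I(\delta R)=o(v(\delta R))$, a contradiction.

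Choose such a $t$, and let $E'=E\setminus A_t$ and $v=v(t)=o(R^N)$. By (6.3), the energy of the comparison ball changes by at most $Cv/R$. Therefore, for large $R$,

$$\mathcal D(E')\le\mathcal D(E)-\frac{c_0}2\iota(v)+\frac{Cv}R\le\mathcal D(E)-\frac vR,\qquad\mathcal A(E)^2\le2\mathcal A(E')^2+8v^2 .$$

So $E'$ satisfies (6.1), with its own radius and with $3\beta$ in place of $\beta$.

The formula $\mathcal E(E)=\iint_{E\times E^c}K$ is invariant under complementation. The same argument, applied to the complement with $A_t=B_{R-t}\setminus E'$, therefore fills the holes in $B_{(1-\delta)R}$. The radius changes by $o(R)$, and the barycenter of the final set is $o(R)$. Translating it to the origin and enlarging $\delta$ gives (6.2). □
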